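# Rényi's entropy from a single coin toss: a short proof of the Jizba–Arimitsu uniqueness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the five axioms of Jizba and Arimitsu single out Rényi's entropy on finite probability distributions. The central axiom is a chain rule in which conditional entropies are averaged with escort weights of order $\alpha$ and an unknown invertible function $f$. Refining the two outcomes of a fair coin one after the other shows that the entropy of a distribution determines its power sum $\sum_k p_k^\alpha$. For $\alpha\neq1$ the theorem then follows from additivity. For $\alpha=1$ successive refinement reduces the problem to Shannon's counting argument. No continuity or monotonicity of $f$, and no result from the theory of means, is used. We also recover the form of $f$ and show that maximality at the uniform distribution follows from the remaining assumptions.

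## I. Introduction

Shannon's entropy is characterized by continuity, maximality, expansibility and a chain rule [1,2]. Jizba and Arimitsu [3] extended this characterization to Rényi's entropies [4]. They replaced the ordinary average in the chain rule by a Kolmogorov–Nagumo mean with escort weights, leaving the function $f$ that generates the mean unspecified. Their uniqueness theorem is stated in Section II A of [3] and proved in its Appendix B. We take it as the main theorem of that paper. The multifractal and reconstruction arguments of [3] are separate and are not treated here.

The proof in [3] has four stages.

1. The entropy of uniform distributions is computed.
2. Rational approximation expresses the entropy as a quasi-linear mean of the numbers $-\log_2p_k$.
3. The means compatible with additivity are classified, using the theorem on equivalent means [5] and Cauchy's equations. This leaves a two-parameter family of entropies.
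4. The family is substituted into the chain rule to remove the extra parameter.

Ilić and Stanković [6] follow the same route for an unnormalized version of the axioms. Both proofs use continuity of $f$. Jizba and Korbel [7] discuss a broader axiom system by a different argument, which appeals to a representation of homogeneous functions.

Our point is that $f$ need not be found first. The escort weights contain the power sum in their denominator, and two applications of the chain rule read it off from the entropy. For $\alpha\ne1$ this makes all four stages unnecessary. For $\alpha=1$ only the classical counting argument remains.

Evaluating one refinement in two ways is a familiar device for Tsallis entropy, where the chain rule is linear; see Leinster [8] and, closest to our computation, Lemma 2 of Jäckle and Keller [9]. Bom and Bessa [10] compare separate and joint refinements of two outcomes in their study of trace-form entropies. What we add is the use of this device to eliminate an unknown nonlinear $f$. We have not found that argument in the literature.

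Section II states the theorem and Section III proves it. Section IV contains some observations on the hypotheses. Two appendices treat the position of impossible outcomes and the redundancy of maximality.

## II. Rényi's entropy and its axioms

### A. Notation and axioms

A distribution is a finite ordered list $\mathcal P=(p_1,\dots,p_n)$ of non-negative numbers with sum $1$. It is *positive* if all $p_k>0$. The uniform distribution on $n$ outcomes is $\mathcal E_n$.

Suppose that an experiment has distribution $\mathcal P$, and that a second experiment has conditional distribution $\mathcal Q_k$ given the $k$th outcome of the first. The joint distribution is the concatenated list $(p_1\mathcal Q_1,\dots,p_n\mathcal Q_n)$. When all $\mathcal Q_k$ equal $\mathcal Q$ we denote it by $\mathcal P\otimes\mathcal Q$.

Fix $\alpha\in\mathbb R$. The power sum and the escort weights are

$$
Z(\mathcal P)=\sum_k p_k^\alpha ,\qquad \varrho_k=\frac{p_k^\alpha}{Z(\mathcal P)} . \tag{2.1}
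$$

Outcomes with $p_k=0$ are omitted from all sums. The axioms of [3] for a real-valued function $\mathcal I$ of distributions are the following.

1. For each $n$, $\mathcal I(p_1,\dots,p_n)$ is continuous.

2. For each $n$, $\mathcal I(p_1,\dots,p_n)\le\mathcal I(\mathcal E_n)$. The normalization is $\mathcal I(\mathcal E_2)=1$.

3. For every $\mathcal P$ and all $\mathcal Q_1,\dots,\mathcal Q_n$ of a common length,
$$
\mathcal I(p_1\mathcal Q_1,\dots,p_n\mathcal Q_n)=\mathcal I(\mathcal P)+f^{-1}\Big(\sum_k\varrho_k\,f\big(\mathcal I(\mathcal Q_k)\big)\Big). \tag{2.2}
$$

4. The function $f$ is invertible, and it is positive on $[0,\infty)$.

5. Adding an outcome of probability zero does not change $\mathcal I$.

Invertible means one-to-one. It is understood that the domain of $f$ contains $[0,\infty)$ and the values of $\mathcal I$, and that the right side of (2.2) is defined. Symmetry of $\mathcal I$ is not assumed.

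As in the proof in [3], axiom 5 is applied to a zero in any position. Appendix A shows that it is enough to postulate it for the last position. Padding with zeros extends (2.2) to lists $\mathcal Q_k$ of different lengths.

### B. The uniqueness theorem

Rényi's entropy of order $\alpha$ is

$$
\mathcal I_\alpha(\mathcal P)=\frac{\log_2 Z(\mathcal P)}{1-\alpha}\quad(\alpha\ne1),\qquad
\mathcal I_1(\mathcal P)=-\sum_kp_k\log_2p_k . \tag{2.3}
$$

**Theorem** (Jizba and Arimitsu). *If $\mathcal I$, $f$ and $\alpha$ satisfy axioms 1–5, then $\alpha>0$ and $\mathcal I=\mathcal I_\alpha$. Conversely, for every $\alpha>0$ the entropy $\mathcal I_\alpha$ satisfies the axioms, with $f(x)=2^{(1-\alpha)x}$ if $\alpha\ne1$ and $f(x)=1+x$ if $\alpha=1$.*

## III. Proof of the uniqueness theorem

By axiom 5 it suffices to determine $\mathcal I$ on positive distributions.

### A. Splitting outcomes

Taking all $\mathcal Q_k$ equal in (2.2) gives

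$$
\mathcal I(\mathcal P\otimes\mathcal Q)=\mathcal I(\mathcal P)+\mathcal I(\mathcal Q). \tag{3.1}
$$

In particular, the one-point distribution $(1)$ has entropy $0$.

To *split* the $k$th outcome by $\mathcal Q$ means to replace the entry $p_k$ by the list $p_k\mathcal Q$. The resulting change of $\mathcal I$ will be called the *gain*. Put $F=f-f(0)$, so that $F$ is one-to-one and $F(0)=0$. Split some outcomes of $\mathcal P$, of total escort weight $w$, by the same $\mathcal Q$. Applying (2.2) with $\mathcal Q_k=(1)$ for the other outcomes gives

$$
F(\text{gain})=w\,F\big(\mathcal I(\mathcal Q)\big). \tag{3.2}
$$

Equations (3.1) and (3.2) are all that we need from the chain rule.

### B. The case $\alpha\neq1$

**a) The entropy determines the power sum.** Let $\mathcal Q$ be positive, with $x=\mathcal I(\mathcal Q)>0$. Split the two outcomes of a fair coin in turn:

$$
\big(\tfrac12,\tfrac12\big)\ \longrightarrow\ \big(\tfrac12\mathcal Q,\tfrac12\big)\ \longrightarrow\ \big(\tfrac12\mathcal Q,\tfrac12\mathcal Q\big).
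$$

By (3.1) the two gains add up to $x$. Call them $y$ and $x-y$. The outcome split first has escort weight $1/2$. The outcome split second has, in the middle distribution, escort weight

$$
\frac{2^{-\alpha}}{2^{-\alpha}Z(\mathcal Q)+2^{-\alpha}}=\frac1{Z(\mathcal Q)+1}.
$$

Hence (3.2) gives

$$
F(y)=\frac{F(x)}2,\qquad F(x-y)=\frac{F(x)}{Z(\mathcal Q)+1}. \tag{3.3}
$$

Since $F$ is one-to-one, the first equation determines $y$ from $x$. Since $F(x)\ne0$, the second then determines $Z(\mathcal Q)$ from $x$. Thus there is a function $\varphi$ such that

$$
\mathcal I_\alpha(\mathcal Q)=\varphi\big(\mathcal I(\mathcal Q)\big) \tag{3.4}
$$

for all positive $\mathcal Q$ with $\mathcal I(\mathcal Q)>0$.

**b) The function $\varphi$ is the identity.** As $p$ runs from $1/2$ to $1$, the value $\mathcal I(p,1-p)$ passes continuously from $1$ to $0$. So every number in $(0,1]$ is the entropy of a positive distribution. By (3.1) the same holds for every positive number, and $\varphi$ is defined on all of $(0,\infty)$.

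The function $\mathcal I_\alpha$ is additive, because $Z(\mathcal P\otimes\mathcal Q)=Z(\mathcal P)Z(\mathcal Q)$. It is non-negative, because $Z\ge1$ for $\alpha<1$ and $Z\le1$ for $\alpha>1$. It equals $1$ at $\mathcal E_2$. Therefore

$$
\varphi(x+x')=\varphi(x)+\varphi(x'),\qquad \varphi\ge0,\qquad\varphi(1)=1 .
$$

Such a function fixes the positive rationals and is non-decreasing, so $\varphi(x)=x$.

For any positive $\mathcal P$, choose $r$ with $\mathcal I(\mathcal P)+r>0$ and apply (3.4) to $\mathcal P\otimes\mathcal E_{2^r}$. This gives $\mathcal I_\alpha(\mathcal P)+r=\mathcal I(\mathcal P)+r$, so $\mathcal I=\mathcal I_\alpha$.

Finally, if $\alpha\le0$ then $Z(p,1-p)\ge2$ for $0<p<1$. This would give $\mathcal I(p,1-p)\ge1/(1-\alpha)$, contradicting continuity at $(1,0)$. Hence $\alpha>0$.

### C. The case $\alpha=1$

**a) Gains are linear.** The escort weights are now the probabilities. By (3.2), the gain from splitting outcomes of total probability $w$ by a fixed $\mathcal Q$ depends only on $w$. Call it $G(w)$.

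Splitting $j$ outcomes of $\mathcal E_g$ at once, or one at a time, produces the same distribution. Hence $G(j/g)=j\,G(1/g)$. Since $G(1)=\mathcal I(\mathcal Q)$, we obtain

$$
G(w)=w\,\mathcal I(\mathcal Q)\qquad\text{for rational } w\in(0,1]. \tag{3.5}
$$

**b) Counting.** The rest is the argument of Shannon and Khinchin [1,2]. Put $\mathcal L(n)=\mathcal I(\mathcal E_n)$. Axioms 2 and 5 make $\mathcal L$ non-decreasing, and (3.1) gives $\mathcal L(n^m)=m\mathcal L(n)$ and $\mathcal L(2^r)=r$. If $2^r\le n^m<2^{r+1}$, then $m\mathcal L(n)$ and $m\log_2n$ both lie in $[r,r+1]$. Letting $m\to\infty$ gives $\mathcal L(n)=\log_2n$.

Now let $p_k=g_k/g$ with positive integers $g_k$. Splitting the outcomes in turn, the $k$th by $\mathcal E_{g_k}$, transforms $\mathcal P$ into $\mathcal E_g$. By (3.5),

$$
\mathcal L(g)=\mathcal I(\mathcal P)+\sum_kp_k\,\mathcal L(g_k). \tag{3.6}
$$

Thus $\mathcal I(\mathcal P)=-\sum_kp_k\log_2p_k$. Continuity extends this to all $\mathcal P$.

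### D. The converse

Let $\alpha>0$. Axioms 1, 4 and 5 and the normalization are immediate. Maximality is Jensen's inequality for the concave function $t^\alpha/(1-\alpha)$, or for $-t\log_2t$ when $\alpha=1$.

For $\alpha\neq1$ we have $f(\mathcal I_\alpha)=Z$, and (2.2) is the logarithm of the identity

$$
Z(p_1\mathcal Q_1,\dots,p_n\mathcal Q_n)=Z(\mathcal P)\sum_k\varrho_kZ(\mathcal Q_k),
$$

divided by $1-\alpha$. For $\alpha=1$, equation (2.2) follows from $\log_2(pq)=\log_2p+\log_2q$. The theorem is proved. $\blacksquare$

## IV. Some observations about the hypotheses

(a) The form of $f$, which is an intermediate step in [3,6], is now a corollary. Put $F_\alpha(x)=2^{(1-\alpha)x}-1$ for $\alpha\ne1$, and $F_1(x)=x$. By the theorem, (3.2) holds both for $F$ and for $F_\alpha$.

Given $x>0$, choose $\mathcal Q$ of entropy $x$ and use it to split the first outcome of $(p,1-p)$. The gain $y$ satisfies

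$$
F(y)=wF(x),\qquad F_\alpha(y)=wF_\alpha(x).
$$

As $p$ varies, $w$ covers $(0,1)$, so by the second equation $y$ covers $(0,x)$. Hence $F/F_\alpha$ is constant on $(0,x]$ for every $x$. It follows that $f=f(0)+cF_\alpha$ on $[0,\infty)$, with $c\ne0$.

(b) The uniqueness proof uses no property of $f$ other than its being one-to-one. For $\alpha\ne1$, it uses continuity of $\mathcal I$ only on two-point distributions.

(c) For $\alpha\ne1$ the inequality in axiom 2 was never used. For $\alpha=1$ it served only to evaluate $\mathcal L(n)$, and Appendix B does this without it. The theorem therefore remains true when axiom 2 is reduced to $\mathcal I(\mathcal E_2)=1$.

## V. Final remarks

The proof shows why the order of the entropy must equal the order of the escort weights. Splitting one outcome changes the weight of every other outcome by an amount governed by $Z$. The chain rule is consistent only if the entropy records that amount, and additivity then fixes the scale on which it is recorded. At $\alpha=1$ the other weights do not change, and the same consistency requirement makes the gains linear.

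## Appendix A

Here we assume axiom 5 only for a zero in the last position, and deduce it for every position. We use (2.2) only for lists $\mathcal Q_k$ of a common length, which suffices for (3.1).

Let $c_j$ be the entropy of a distribution whose $j$th entry is $1$. By assumption it does not depend on the length of the list. Apply (3.1) to

$$
(1,0)\otimes(1,0),\qquad (0,1)\otimes(1,0,\dots,0),\qquad (0,1)\otimes(0,1),
$$

where the second factor in the middle product has length $m\geq2$. This gives $c_1=2c_1$, $c_{m+1}=c_2+c_1$ and $c_4=2c_2$. Hence all $c_j$ vanish.

By (2.2), the entropy is therefore unchanged when each entry of a distribution is replaced by a block of a fixed length, containing that entry in any one place and zeros elsewhere.

Let $\mathcal P'$ arise from $\mathcal P=(p_1,\dots,p_n)$ by inserting a zero after the first $j$ entries. Form a list $\mathcal W$ of length $n(n+1)$ by placing $p_k$ in position $kn$ for $k\le j$, in position $kn+1$ for $k>j$, and zeros elsewhere.

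If $\mathcal W$ is cut into $n$ blocks of length $n+1$, then $p_k$ lies in block $k$, because

$$
(k-1)(n+1)<kn<kn+1\le k(n+1).
$$

If it is cut into $n+1$ blocks of length $n$, then $p_k$ lies in block $k$ for $k\le j$ and in block $k+1$ for $k>j$. Thus $\mathcal I(\mathcal P)=\mathcal I(\mathcal W)=\mathcal I(\mathcal P')$.

## Appendix B

Here we obtain $\mathcal L(n)=\log_2n$ for $\alpha=1$ without maximality. For the linear chain rule, the dispensability of maximality is classical and goes back to Faddeev [11]. We include a direct argument for completeness.

Put $d(n)=\mathcal L(n)-\log_2n$. Then $d(n^m)=m\,d(n)$ and $d(2^r)=0$. By continuity, $|\mathcal I-\mathcal I_1|$ is bounded by some constant $C$ on two-point distributions.

Equation (3.6), as a relation between $\mathcal I$ and $\mathcal L$, was derived from (3.5) alone. It also holds with $\mathcal I_1$ and $\log_2$ in place of $\mathcal I$ and $\mathcal L$. For $2^{r-1}<n<2^r$, put $k=2^r-n<2^{r-1}$. Subtracting the two versions of (3.6) for the distribution $(n/2^r,k/2^r)$ gives

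$$
n|d(n)|\le 2^rC+k|d(k)| .
$$

Induction on $r$, starting from $d(1)=0$, now gives $n|d(n)|\le2^{r+1}C$ for all $n\le2^r$. Taking the least such $r$ shows that $|d(n)|\le4C$. Finally, $|d(n)|=|d(n^m)|/m\le4C/m$ for every $m$, so $d=0$.
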